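\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The thresholding double ridge ratio criterion: a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Zhu, Wang and Zhu (2016) proved that their thresholding double ridge ratio criterion consistently estimates the structural dimension. They expanded all the estimated eigenvalues and followed the errors through two rounds of ratios. We give a proof of a few lines. When the squared standardized eigenvalues are measured in units of the product of the two ridges, the first ridge cancels, and consistency can be read off from one identity and Weyl's inequality. The same argument covers divergent dimensions and factor models, and gives a finite sample guarantee. For local alternative models, it shows that one rate condition of the original paper has to be reversed.

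\section{Introduction}

This paper concerns the estimation of the rank $q$ of a $p\times p$ target matrix $M$ from an estimate $M_n$. In sufficient dimension reduction (Li, 1991), $q$ is the structural dimension, that is, the number of linear combinations of the covariates on which the response depends.

The classical approaches are sequential tests (Li, 1991), information criteria (Zhu et al., 2006), and optimization of a ratio of adjacent eigenvalues (Luo et al., 2009; Xia et al., 2015). A dominating eigenvalue can draw such an optimum to an index below $q$. Zhu, Wang and Zhu (2016), hereafter ZWZ, therefore formed ridge ratios twice and selected the last index at which the second ratio is below a threshold. This is the thresholding double ridge ratio criterion (TDRR). Their main result, Theorem~3.1, is its consistency.

Their proof has three stages. It obtains a root-$n$ rate for every eigenvalue by reference to Zhu and Ng (1995) and Zhu and Fang (1996). It then expands the first ratios in three ranges of indices. Finally it computes the limits of the second ratios in four ranges. The proof given here differs in the following ways.
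\begin{enumerate}
\item One exact identity, (\ref{identity}), replaces the expansions in both rounds.
\item The ratios before the $q$th are never examined. Ties among the nonzero eigenvalues, which can leave their population values undefined, need no attention.
\item Only two eigenvalue bounds are used. The $q$th eigenvalue stays away from zero, and the later ones are at most $\|M_n-M\|$ in absolute value.
\item The bounds are uniform in the index, so fixed and divergent $p$ have the same proof.
\end{enumerate}

The criterion, and the observation that its $q$th ratio tends to zero while the later ones tend to one, are due to ZWZ. Zeng and Zhu (2019) called this a valley-cliff pattern. For a criterion with one ridge, they stated it only from the $q$th index onwards, as we do. Deducing exact rank recovery from Weyl's inequality is standard for rules that count singular values above a threshold; see Theorem~2 of Bunea et al.\ (2011). What we add is the rescaling that makes this simple argument apply to TDRR. A journal version of ZWZ appeared as Zhu et al.\ (2020). We have not seen its text, and all theorem numbers and comments below refer to the 2016 version.

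Section~2 recalls the criterion. Section~3.1 gives the identity and the main theorem. Sections~3.2 and~4 treat local models and factor models, and are not needed for the main theorem. Section~5 has some remarks. The proofs are in the appendix, where Section~6.2 contains the proof of the main theorem.

\section{A Brief Review of the Criterion}

Let $M$ have rank $q$ and eigenvalues $\lambda_1\ge\cdots\ge\lambda_q>0=\lambda_{q+1}=\cdots=\lambda_p$. Let $M_n$ have eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$. Both matrices are symmetric unless we say otherwise, and $M_n$ may be indefinite. The standardized eigenvalues are $s_j=\lambda_j/(1+\lambda_j)$ and $\hat s_j=\hat\lambda_j/(1+\hat\lambda_j)$. Given ridges $c_{1n},c_{2n}>0$, the two rounds of ratios are
\begin{equation}\label{ratios}
\hat s_j^*=\frac{\hat s_j^2+c_{1n}}{\hat s_{j+1}^2+c_{1n}}-1,
\qquad
R_j=\frac{\hat s_{j+1}^*+c_{2n}}{\hat s_j^*+c_{2n}}.
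\end{equation}
For a fixed threshold $0<\tau<1$, the TDRR estimate is
\begin{equation}\label{tdrr}
\hat q=\max\{j:\ 1\le j\le p-2,\ R_j\le\tau\}.
\end{equation}
An undefined ratio is ignored, and $\hat q=0$ if no index qualifies. The range in (\ref{tdrr}) presupposes $1\le q\le p-2$, which we assume throughout. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Limits of random quantities are in probability.

\section{Consistency of the Criterion}

\subsection{The Rescaling and the Main Theorem}

Put
\[
h_n=c_{1n}c_{2n},\qquad b_j=\hat s_j^2/h_n .
\]
Substituting $\hat s_j^2=c_{1n}c_{2n}b_j$ in (\ref{ratios}) gives $\hat s_j^*=c_{2n}(b_j-b_{j+1})/(1+c_{2n}b_{j+1})$. Hence
\begin{equation}\label{identity}
R_j=\frac{w_{j+1}}{w_j},\qquad\text{where}\quad
w_j=1+\frac{b_j-b_{j+1}}{1+c_{2n}b_{j+1}} .
\end{equation}
If $b_q$ is large and all later $b_j$ are small, then $w_q$ is large and all later $w_j$ are close to one. This is all that the criterion needs. The following condition and theorem are those of ZWZ.

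\begin{enumerate}
\item[A1.] $p$ is fixed and $\|M_n-M\|=O_p(n^{-1/2})$.
\end{enumerate}

\begin{theorem}\label{main}
Under Condition A1, if $c_{1n}\to0$, $c_{2n}\to0$ and $nc_{1n}c_{2n}\to\infty$, then $P(\hat q=q)\to1$ for every $0<\tau<1$.
\end{theorem}

Some target matrices are written in a nonsymmetric form, as in Section~3.2. We show after the proof that symmetry can be dropped from Theorem~\ref{main}, provided that the eigenvalues are real.

Next let $p$, $q$ and $M$ depend on $n$.
\begin{enumerate}
\item[A2.] $\|M_n-M\|=O_p(\sqrt{p/n})$ and $\liminf_n\lambda_q>0$.
\end{enumerate}

\begin{theorem}\label{divergent}
Under Condition A2, if $c_{1n}\to0$, $c_{2n}\to0$ and $nc_{1n}c_{2n}/p\to\infty$, then $P(\hat q=q)\to1$.
\end{theorem}

This is Theorem~3.2 of ZWZ without the restriction to fixed $q$. The lower bound on $\lambda_q$ is implicit in their proof. Their printed condition $c_{2n}n\to0$ is incompatible with their other conditions, and we read it as $c_{2n}\to0$.

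Keeping the constants in the proof gives a statement for each $n$.

\begin{proposition}\label{finite}
If $c_{2n}\le1$ and $12h_n\le\tau s_q^2$, then $\hat q=q$ whenever $8\|M_n-M\|_{\rm op}^2\le(1-\tau)h_n$.
\end{proposition}

\subsection{A Sequence of Local Models}

Following Guo et al.\ (2016), ZWZ also considered
\begin{equation}\label{local}
Y_n=Y+C_n\,g(B^\top X),\qquad Y=G(B_1^\top X)+\varepsilon .
\end{equation}
Here $\varepsilon$ is independent of $X\in\mathbb R^p$, $C_n\to0$, $B_1$ has rank $q_1\ge1$, and $(B_1,B)$ has rank $q>q_1$. Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y_n)$, and let $\bar x$ and $\hat\Sigma$ be the sample mean and covariance matrix of the $x_i$. The discretization-expectation matrix (Zhu et al., 2010), in the form used in the proof of ZWZ, is $M_n=\hat\Sigma^{-1}K_n$, where
\[
K_n=\frac1n\sum_{i=1}^n m_n(y_i)m_n(y_i)^\top,\qquad
m_n(t)=\frac1n\sum_{k=1}^n(x_k-\bar x)I(y_k\le t).
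\]

\begin{theorem}\label{localthm}
In model (\ref{local}), let $p$ be fixed, $c_{1n}\to0$ and $c_{2n}\to0$, and assume Condition L1 of the appendix.
\begin{itemize}
\item[(I)] If $h_n/(C_n^4+n^{-2})\to\infty$, then $P(\hat q=q_1)\to1$.
\item[(II)] If Condition L2 also holds, $n^2h_n\to\infty$ and $C_n^4/h_n\to\infty$, then $P(\hat q=q)\to1$.
\end{itemize}
\end{theorem}

Part (I) covers the rates $C_n=O(n^{-1/2})$ and $nh_n\to\infty$ of Theorem~3.3(I) of ZWZ. It also covers the rates of their Theorem~3.3(II), which are $C_n\approx n^{-\alpha}$ with $0<\alpha<1/2$, $c_{1n}=o(C_n^2)$, $nh_n\to\infty$ and $h_n/C_n^4\to\infty$. The limit asserted there is $q$ rather than $q_1$, so that assertion does not hold as printed. An explicit counterexample ends the appendix, and Part (II) is a replacement.

\section{The Number of Common Factors}

In the factor model $\mathbf Y=\mathbf B\mathbf F+\mathbf U$, the data matrix $\mathbf Y$ is $p\times n$ and there are $d$ common factors, with $1\le d\le p-2$. Let $\hat\lambda_j$ now be the eigenvalues of $\mathbf Y\mathbf Y^\top/(np)$. The estimate $\hat d$ of ZWZ is given by (\ref{ratios}) and (\ref{tdrr}) with $\hat s_j$ in place of $\hat s_j^2$. The proof of their Theorem~4.1 starts from the following two bounds, for which they refer to Wang (2012). We take these bounds as our condition.
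\begin{enumerate}
\item[F1.] $P(\hat\lambda_d>\kappa)\to1$ for some $\kappa>0$, and $\hat\lambda_{d+1}=O_p(1/\min\{n,p\})$.
\end{enumerate}

\begin{theorem}\label{factor}
Under Condition F1, if $c_{1n}\to0$, $c_{2n}\to0$ and $h_n\min\{n,p\}\to\infty$, then $P(\hat d=d)\to1$.
\end{theorem}

\section{Concluding Remarks}

All four theorems hold for one reason. When the $\hat s_j^2$ (the $\hat s_j$ in Section~4) split into a group far above $c_{1n}c_{2n}$ and a group far below it, TDRR counts the first group. The argument does not describe what happens when some of them are of the same order as $c_{1n}c_{2n}$. In the local models this boundary is $h_n\asymp C_n^4$, and we have not studied it.

\section{Appendix: Proofs}

\subsection{Regularity Conditions}

These conditions are used only for Theorem~\ref{localthm}. Write $G$ and $g$ for $G(B_1^\top X)$ and $g(B^\top X)$. Put $m(t)=E\{(X-EX)I(Y\le t)\}$ and $K=E\{m(Y)m(Y)^\top\}$.
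\begin{itemize}
\item[L1.] $X$ has a finite nonsingular covariance matrix, $E|(X-EX)g|<\infty$, $\varepsilon$ has a bounded continuous density $f$, and $K$ has rank $q_1$.
\item[L2.] $E(X\mid D^\top X)$ is linear in $D^\top X$, where $D$ is a basis matrix of ${\rm Span}(B_1,B)$. Further, put $\tilde m(t)=-E\{(X-EX)\,g\,f(t-G)\}$. There are matrices $U\in\mathbb R^{p\times q_1}$ and $V\in\mathbb R^{p\times(q-q_1)}$ such that $KV=0$ and $E\{\psi(Y)\psi(Y)^\top\}$ is nonsingular, where $\psi$ is the $q$-vector $(U^\top m,\,V^\top\tilde m)$.
\end{itemize}

\subsection{Proof of the Main Theorem}

\begin{lemma}[Weyl's inequality]\label{weyl}
For every $j$, $|\hat\lambda_j-\lambda_j|\le\delta:=\|M_n-M\|_{\rm op}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{weyl}.}
By the min-max theorem (Horn and Johnson, 2013, Section~4.2), the $j$th largest eigenvalue of a symmetric matrix $A$ is $\max_{\dim S=j}\min_{v\in S,|v|=1}v^\top Av$. Replacing $M$ by $M_n$ changes each $v^\top Av$ by at most $\delta$. \hfill$\Box$

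\begin{lemma}\label{key}
Let $c_{2n}\to0$ and $1\le k\le p-2$, and let $R_j$ be given by (\ref{identity}) for nonnegative random variables $b_1,\ldots,b_p$. If $b_k\to\infty$ and $\beta:=\max_{j>k}b_j\to0$, then $P(\hat q=k)\to1$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{key}.}
By (\ref{identity}), $w_k\to\infty$, and $|w_j-1|\le|b_j-b_{j+1}|\le\beta$ for all $j>k$. Thus $R_k\to0<\tau$, and $R_j\to1>\tau$ uniformly in $j>k$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems~\ref{main} and~\ref{divergent}.}
Since $\delta\le\|M_n-M\|$, the conditions of either theorem give $h_n\to0$ and $\delta^2/h_n\to0$. So $\delta\le\frac12\min\{1,\lambda_q\}$ with probability tending to one. On this event, Lemma~\ref{weyl} gives $\hat s_q\ge s_q/2$, and $|\hat s_j|\le2\delta$ for $j>q$. Therefore
\begin{equation}\label{bounds}
b_q\ge\frac{s_q^2}{4h_n},\qquad \max_{j>q}b_j\le\frac{4\delta^2}{h_n}.
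\end{equation}
The first bound tends to infinity and the second to zero. Apply Lemma~\ref{key} with $k=q$. \hfill$\Box$

\medskip
\noindent\textit{Nonsymmetric matrices in Theorem~\ref{main}.}
Only the eigenvalue bounds need a different justification. The roots of the characteristic polynomial depend continuously on the matrix, so $\hat\lambda_j\to\lambda_j$ and $b_q\to\infty$. Put $Q(x)=x\prod_{i\le q}(x-\lambda_i)$. The Cayley--Hamilton theorem, applied to the restriction of $M$ to its range, gives $Q(M)=0$. Since $Q(\hat\lambda_j)$ is an eigenvalue of $Q(M_n)$,
\[
|\hat\lambda_j|\prod_{i\le q}|\hat\lambda_j-\lambda_i|\le\|Q(M_n)-Q(M)\|=O_p(n^{-1/2}).
\]
For $j>q$ the product tends to $\lambda_1\cdots\lambda_q>0$. Hence $\hat\lambda_j=O_p(n^{-1/2})$ and $b_j\to0$, and Lemma~\ref{key} applies. \hfill$\Box$

\subsection{Proofs of the Further Results}

\noindent\textbf{Proof of Proposition~\ref{finite}.}
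The hypotheses give $\delta\le s_q/2\le\frac12\min\{1,\lambda_q\}$, so (\ref{bounds}) holds. Thus $b_q\ge3/\tau$, and $b_j\le\eta:=(1-\tau)/2$ for $j>q$. For $j>q$ we get $|w_j-1|\le\eta$, and so $R_j\ge(1-\eta)/(1+\eta)>1-2\eta=\tau$. Also $w_q\ge1+(b_q-1)/2\ge3/(2\tau)$ and $w_{q+1}\le3/2$, so $R_q\le\tau$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{localthm}.}
We may assume $EX=0$. The matrix $M_n$ is similar to $\hat\Sigma^{-1/2}K_n\hat\Sigma^{-1/2}$. By the min-max theorem, $\hat\lambda_j$ equals the $j$th eigenvalue $\lambda_j(K_n)\ge0$ times a factor between the extreme eigenvalues of $\hat\Sigma^{-1}$, which converge to positive constants. Moreover, $\frac12\min\{1,\hat\lambda_j\}\le\hat s_j\le\hat\lambda_j$. Lemma~\ref{key} therefore gives $P(\hat q=k)\to1$ once we show that
\begin{equation}\label{goal}
\lambda_k(K_n)^2/h_n\to\infty,\qquad \lambda_{k+1}(K_n)^2/h_n\to0 .
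\end{equation}
Write $\|\varphi\|_n^2=n^{-1}\sum_i|\varphi(y_i)|^2$, so that $v^\top K_nv=\|v^\top m_n\|_n^2$. Put $\mu_n(t)=E\{XI(Y_n\le t)\}$. We use four facts.

(a) $\|m_n-\mu_n\|_n=O_p(n^{-1/2})$. Indeed, $m_n(y_i)-\mu_n(y_i)$ differs by at most $|\bar x|$ from $n^{-1}\sum_l\{x_lI(y_l\le y_i)-\mu_n(y_i)\}$. Given $(x_i,y_i)$, the summands with $l\ne i$ are independent and centered. Every summand has second moment at most $4E|X|^2$. Thus $E\|m_n-\mu_n\|_n^2=O(1/n)$.

(b) Conditioning on $X$ gives $\mu_n=m+C_nr_n$, where
\[
r_n(t)=-E\Big\{Xg\int_0^1f(t-G-uC_ng)\,du\Big\}.
\]
By L1 and dominated convergence, $m$ is bounded and continuous, the $r_n$ are uniformly bounded, and $r_n(t_n)\to\tilde m(t)$ whenever $t_n\to t$.

(c) If $Kv=0$, then $v^\top m\equiv0$. Indeed, $v^\top m(Y)=0$ almost surely, so the continuous function $v^\top m$ vanishes on the support of $Y$. It is constant on each interval of the complement, and hence vanishes there too.

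(d) Let $\varphi_n$ be nonrandom and uniformly bounded, with $\varphi_n(t_n)\to\varphi(t)$ whenever $t_n\to t$. If $\|\hat\varphi_n-\varphi_n\|_n\to0$, then
\[
\frac1n\sum_i\hat\varphi_n(y_i)\hat\varphi_n(y_i)^\top\to E\{\varphi(Y)\varphi(Y)^\top\}.
\]
To see this, replace $\hat\varphi_n$ by $\varphi_n$ using the Cauchy--Schwarz inequality, and replace the average by its mean using Chebyshev's inequality. The mean converges by dominated convergence, because $Y_n\to Y$ pointwise.

\textit{Proof of Part (I).}
By (a) and (b), $\|m_n-m\|_n^2=O_p(C_n^2+n^{-1})$. So $K_n\to K$ by (d), and $\lambda_{q_1}(K_n)$ has a positive limit. By (c), $v^\top K_nv\le\|m_n-m\|_n^2$ for all unit vectors $v$ in the null space of $K$, which has dimension $p-q_1$. Hence $\lambda_{q_1+1}(K_n)=O_p(C_n^2+n^{-1})$, and (\ref{goal}) holds with $k=q_1$.

\textit{Proof of Part (II).}
Since $P(Y_n\le t\mid X)$ is a function of $D^\top X$, the linearity in L2 puts every $\mu_n(t)$ in one fixed subspace of dimension $q$. For unit vectors $v$ orthogonal to it, $v^\top K_nv\le\|m_n-\mu_n\|_n^2$. Hence $\lambda_{q+1}(K_n)=O_p(1/n)$.

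The rate conditions imply $nC_n^2\to\infty$. Put $W_n=(U,V/C_n)$. Then $\|W_n^\top(m_n-\mu_n)\|_n\to0$ by (a), and $W_n^\top\mu_n=(U^\top\mu_n,V^\top r_n)$ by (b) and (c). By (d), $W_n^\top K_nW_n$ converges to the positive definite matrix $E\{\psi(Y)\psi(Y)^\top\}$. Also $\|W_n\|=O(1/|C_n|)$. So there is $\gamma>0$ such that, with probability tending to one, the column space of $W_n$ has dimension $q$ and $v^\top K_nv\ge\gamma C_n^2|v|^2$ on it. Thus $\lambda_q(K_n)\ge\gamma C_n^2$, and (\ref{goal}) holds with $k=q$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{factor}.}
Identity (\ref{identity}) holds with $b_j=\hat s_j/h_n\ge0$. By F1, $b_d\to\infty$ and $\max_{j>d}b_j\le\hat\lambda_{d+1}/h_n\to0$. Apply Lemma~\ref{key}. \hfill$\Box$

\medskip
\noindent\textbf{A counterexample to Theorem~3.3(II) of ZWZ.}
Let $X\sim N(0,I_4)$ and $\varepsilon\sim N(0,1)$ be independent, and let
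\[
Y_n=X_1+C_nX_2(1+X_1)+\varepsilon .
\]
Here $q_1=1$, $q=2$, and the linearity condition holds. Let $\phi$ be the $N(0,2)$ density and let $e_1,e_2$ be the first two coordinate vectors. From $E(X_1\mid Y=t)=t/2$ we get $m(t)=-\phi(t)e_1$ and $\tilde m(t)=-(1+t/2)\phi(t)e_2$. So L1 holds, and L2 holds with $U=e_1$ and $V=e_2$. The matrix in Condition A4 of ZWZ is
\[
\tilde M=E\{\tilde m(Y)m(Y)^\top+m(Y)\tilde m(Y)^\top\}
=E\{\phi(Y)^2\}\,(e_1e_2^\top+e_2e_1^\top).
\]
It has $q=2$ nonzero eigenvalues, as that condition requires. The choices $C_n=n^{-1/8}$, $c_{1n}=n^{-1/3}$ and $c_{2n}=n^{-1/12}$ satisfy all their rate conditions. Yet $P(\hat q=1)\to1$ by Theorem~\ref{localthm}(I) above. Their argument applies an inequality for positive semi-definite matrices to $\tilde M$, which is indefinite. The additional eigenvalue has order $C_n^2$ rather than $C_n$.

\bigskip
\leftline{\large\bf References}

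\begin{description}
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. {\it The Annals of Statistics}, {\bf 39}, 1282--1309.

\item Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it Journal of the Royal Statistical Society: Series B}, {\bf 78}, 1013--1035.

\item Horn, R. A. and Johnson, C. R. (2013). {\it Matrix Analysis}, 2nd edition. Cambridge University Press.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association}, {\bf 86}, 316--327.

\item Luo, R., Wang, H. and Tsai, C. L. (2009). Contour projected dimension reduction. {\it The Annals of Statistics}, {\bf 37}, 3743--3778.

\item Wang, H. (2012). Factor profiled sure independence screening. {\it Biometrika}, {\bf 99}, 15--28.

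\item Xia, Q., Xu, W. and Zhu, L. X. (2015). Consistently determining the number of factors in multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.

\item Zeng, Y. and Zhu, L. X. (2019). Order determination for spiked models. arXiv:1910.14498.

\item Zhu, L. P., Wang, T., Zhu, L. X. and Ferr\'e, L. (2010). Sufficient dimension reduction through discretization-expectation estimation. {\it Biometrika}, {\bf 97}, 295--304.

\item Zhu, L. X. and Fang, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. {\it The Annals of Statistics}, {\bf 24}, 1053--1068.

\item Zhu, L. X., Miao, B. Q. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. {\it Journal of the American Statistical Association}, {\bf 101}, 630--643.

\item Zhu, L. X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. {\it Statistica Sinica}, {\bf 5}, 727--736.

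\item Zhu, X., Guo, X., Wang, T. and Zhu, L. X. (2020). Dimensionality determination: a thresholding double ridge ratio approach. {\it Computational Statistics and Data Analysis}, {\bf 146}, 106910.

\item Zhu, X., Wang, T. and Zhu, L. X. (2016). Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457.
\end{description}

\end{document}
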